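# The Price of Robustness for Conditional Generative Models: Sharp Lipschitz Bounds for Bayesian Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Robustness guarantees for conditional generative models assume a generator with both a small training loss and a controlled Lipschitz constant in the observation. We determine when these requirements are compatible. Let an unknown in the unit ball of $\mathbb R^m$ be observed through an arbitrary forward operator with $n$-dimensional Gaussian noise of level $\sigma$. In the worst case over priors and operators, the least average Wasserstein error of an $L$-Lipschitz generator has order $\min\{1,\Lambda/(\sigma L)\}$, where $\Lambda=\min\{n^{1/4}m^{1/2},n^{1/2}\}$. The bounds match up to a logarithmic factor, and up to a constant for $m\ge\sqrt n$. For $m\le n^{1/6}$ we also show that $\sigma/\Lambda$ is, up to a logarithmic factor, the critical size of adversarial attacks among all generators, Lipschitz or not. Any accurate model reaches this limit if noise is added to its input at test time.

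## 1 Introduction

A conditional generative model solves a Bayesian inverse problem for all observations at once. It is a map $G(y,z)$ trained to make the loss

$$\mathcal L(G)=\mathbb E_{y\sim P_Y}\big[W_1(P_{X|Y=y},G(y,\cdot)_\#P_Z)\big]$$

small. Since this is an average, it does not by itself control the output at a single, possibly perturbed observation. Trained models can indeed be attacked by small perturbations (Gloeckler et al., 2023).

The posterior itself is locally Lipschitz in the observation (Stuart, 2010; Sprungk, 2020), with constants that deteriorate as the evidence decreases; see Cvetković & Lie (2025) for lower bounds. Building on Sprungk's result, Altekrüger, Hagemann & Steidl (2023) proved that a Lipschitz generator with loss $\varepsilon$ has error $O(\varepsilon^{1/(n+1)})$ at each observation of positive density. They deduced a bound on adversarial attacks. Their theorem assumes accuracy and regularity together. They note that the two compete, and they ask about tightness and about guarantees in terms of the Kullback–Leibler (KL) loss.

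This competition has been quantified for regularity in the latent variable (Hagemann & Neumayer, 2021; Salmona et al., 2022) and for deterministic reconstructions (Ohayon et al., 2024). The closest prior-free result is due to Gao & Jiao (2026). They show that the worst-case mean squared Frobenius norm of the posterior covariance of the noise has order $n^{3/2}$. Their lower bound uses a random codebook whose denoiser has a large Jacobian with probability of order $n^{-1/2}$. An approximate sampler may ignore such a rare event. So this does not determine the Lipschitz constant that a given accuracy requires.

We determine that constant. Put

$$\Lambda=\min\{n^{1/4}m^{1/2},\,n^{1/2}\}.$$

Our main result, Theorem 5, states that for priors on the unit ball and Gaussian noise,

$$c\min\Big\{1,\frac{\Lambda}{\sigma L\log^{5/4}(2+n/m^2)}\Big\}\le\sup_{P_X,f}\ \inf_{G\ L\text{-Lipschitz}}\mathcal L(G)\le C\min\Big\{1,\frac{\Lambda}{\sigma L}\Big\}.$$

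Here $f$ is the forward operator and the constants are absolute. Thus the two assumptions of Altekrüger et al. can always be met with $L=C\Lambda/(\sigma\varepsilon)$, however irregular the prior and the operator are, and this is essentially optimal. For a fixed number of parameters, robustness costs the fourth root of the data dimension. Theorem 7 gives the corresponding result for attacks.

The upper bounds use randomized smoothing (Lécuyer et al., 2019; Cohen et al., 2019; Salman et al., 2019) and correlated sampling (Kleinberg & Tardos, 2002; Charikar, 2002). As in Gao & Jiao (2026), the gain in dimension comes from the fact that the squared norm of the noise fluctuates only by $\sqrt n$.

Most of the work lies in the lower bound, where a constant fraction of the observations must be unstable. Ignoring logarithms and taking $\sigma=1$, the construction has three steps.

1. A random code at capacity in dimension $k$ either reveals or erases a symbol. With probability $k^{-1/2}$, a perturbation of size $k^{-1/2}$ can change the symbol.
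2. We split one secret bit among $T=d/k$ such codes so that about $\sqrt T$ of them are decisive. For $k=\sqrt d$, a perturbation of size $d^{-1/4}$ changes the bit with constant probability.
3. We take $K$ such bits, with $d=n/K$. Their information content fluctuates only by $\sqrt K$, so a label with $m\approx\sqrt K$ bits, together with the observation, identifies all of them. Perturbing them jointly forces $L\gtrsim\sqrt K\,(n/K)^{1/4}=n^{1/4}m^{1/2}$.

The ingredients are soft covering (Wyner, 1975; Hayashi, 2006), secret sharing (Shamir, 1979; Benaloh & Leichter, 1988) and the sensitivity of recursive majorities (Mossel & O'Donnell, 2003). The exponent $1/4$ also occurs in the Gaussian surface area of convex sets (Ball, 1993; Nazarov, 2003), although we do not use those results.

**Outline of the paper.** Section 2 gives the auxiliary results and the two theorems. Section 3 applies them to common training losses. Appendix A carries out the first two steps of the construction, and Appendix B the third.

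## 2 Optimal Robustness of Conditional Generators

Let $X$ take values in the closed unit ball $\mathbb B\subset\mathbb R^m$, let $f\colon\mathbb R^m\to\mathbb R^n$ be measurable, and consider

$$Y=f(X)+\sigma\Xi,\qquad \Xi\sim\mathcal N(0,I_n)\text{ independent of }X.\tag{1}$$

Bayes' formula defines $\pi_y=P_{X|Y=y}$ for every $y$. A *generator* is a measurable map $G(y,z)\in\mathbb R^m$ with an independent latent variable $Z$. We write $G_y=G(y,\cdot)_\#P_Z$. The latent law may be taken Gaussian in the upper bounds and is arbitrary in the lower bounds. We call $G$ *$L$-Lipschitz* if $G(\cdot,z)$ is $L$-Lipschitz for every $z$.

The loss is $\mathcal L(G)=\mathbb E\,W_1(\pi_Y,G_Y)$. For attacks of size $B>0$ we average the quantity studied by Altekrüger et al. (2023):

$$\mathcal A_B(G)=\mathbb E\sup_{\|\delta\|\le B}W_1(\pi_Y,G_{Y+\delta}).$$

The supremum is universally measurable, so the expectation is defined.

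Throughout, $c,C>0$ are absolute constants that may change from line to line, $n_0$ is a large absolute constant, and $\xi\sim\mathcal N(0,I_n)$ is independent of everything else. Dividing $Y$ by $\sigma$ replaces $L$ by $\sigma L$ and $B$ by $B/\sigma$. **We therefore take $\sigma=1$ in all auxiliary results and proofs.**

We first bound the effect of additional noise on the posterior of a discrete quantity.

**Lemma 1 (Stability under additional noise).** *Let $W$ be a function of $X$ with at most $N$ values, let $\pi_y^W$ be its posterior, and put $Y'=Y+s\xi$. Then $\mathbb E\,\mathrm{KL}(\pi^W_Y,\pi^W_{Y'})\le ns^2/2$. If $ns^4\le1/2$, then also*

$$\mathbb E\,\mathrm{KL}(\pi^W_Y,\pi^W_{Y'})\le(\log N+2)\sqrt n\,s^2,\qquad \mathrm{TV}(P_Y,P_{Y'})\le\tfrac12\sqrt n\,s^2 .$$

*Proof.* The KL divergence between the laws of $(X,Y,Y')$ and $(X,Y',Y)$ equals that between the Gaussian vectors $(\Xi,\Xi+s\xi)$ and $(\Xi+s\xi,\Xi)$, which is $ns^2/2$. Given that the last two entries are $(y,y')$, the first entry has law $\pi_y$ in one case and $\pi_{y'}$ in the other. The chain rule and data processing give the first claim.

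Let $R$ be the density of $\mathcal N(0,(1+s^2)I_n)$ with respect to $\mathcal N(0,I_n)$. For $ns^4\le1/2$,

$$\mathbb E(R(\Xi)-1)^2=(1-s^4)^{-n/2}-1\le ns^4 .$$

This gives the total variation bound. Put $\psi(w,y)=-\log\pi_y^W(w)\ge0$. Conditioning on $Y$ shows that $\mathbb P(\psi(W,Y)>\log N+t)\le e^{-t}$, so $\|\psi(W,Y)\|_{L^2}\le\log N+2$. Finally,

$$\mathbb E\,\mathrm{KL}(\pi^W_Y,\pi^W_{Y'})=\mathbb E\,\psi(W,Y')-\mathbb E\,\psi(W,Y)=\mathbb E\big[\psi(W,Y)(R(\Xi)-1)\big],$$

and the Cauchy–Schwarz inequality completes the proof. ∎

Applying the lemma at all scales gives an exact sampler that is stable on average.

**Lemma 2 (A stable exact generator).** *There is a generator $G^0$ with values in $\mathbb B$ and $G^0_y=\pi_y$ for all $y$, such that $\omega(y,y')=\mathbb E_Z\|G^0(y,Z)-G^0(y',Z)\|$ satisfies*

$$\|\omega(Y,Y+s\xi)\|_{L^2}\le C\Lambda s\qquad\text{for all }s>0 .$$

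*Proof.* For each $j\ge1$, cover $\mathbb B$ by at most $(3\cdot2^j)^m$ balls of radius $2^{-j}$, and make the cover disjoint. Taking common refinements gives nested partitions $\mathcal P_0=\{\mathbb B\},\mathcal P_1,\dots$. The cells of $\mathcal P_j$ have diameter at most $2^{1-j}$, and $\log|\mathcal P_j|\le Cj^2m$. Discard cells of prior mass zero. All others have positive mass under every $\pi_y$.

Attach independent standard exponential variables $E_A$ to the cells. This countable family can be generated from one Gaussian variable $Z$. Starting at $\mathbb B$, pass repeatedly to the child $A$ that minimizes $E_A/\pi_y(A)$, breaking ties in a fixed order. The closures of the chosen cells shrink to a point $G^0(y,Z)$. Each cell $A$ is visited with probability $\pi_y(A)$, so $G^0_y=\pi_y$.

For positive probability vectors $a,a'$, the index $i$ minimizes both $E_l/a_l$ and $E_l/a'_l$ with probability

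$$\Big(\sum_l\max\{a_l/a_i,\,a'_l/a'_i\}\Big)^{-1}\ge\frac{\min\{a_i,a'_i\}}{1+\mathrm{TV}(a,a')}.$$

Hence the two minimizers differ with probability at most $2\,\mathrm{TV}(a,a')$. The walks for $y$ and $y'$ therefore both reach $A$ and then separate with probability at most

$$\pi_y(A)\sum_{A'}\Big|\frac{\pi_y(A')}{\pi_y(A)}-\frac{\pi_{y'}(A')}{\pi_{y'}(A)}\Big|\le2\sum_{A'}|\pi_y(A')-\pi_{y'}(A')|,$$

where $A'$ runs over the children of $A$. Let $\mathrm{TV}_j(y,y')$ be the total variation distance of $\pi_y$ and $\pi_{y'}$ on $\mathcal P_j$. The walks first separate at level $j$ with probability at most $4\,\mathrm{TV}_j$, and in that case they end within distance $2^{2-j}$. Thus

$$\omega\le16\sum_{j\ge1}2^{-j}\,\mathrm{TV}_j .$$

If $ns^4\le1/2$, Lemma 1 and Pinsker's inequality give $\|\mathrm{TV}_j(Y,Y+s\xi)\|_{L^2}\le Cj\Lambda s$, and we sum over $j$. Otherwise $\Lambda s\ge n^{1/4}s\ge c$, and the claim follows from $\omega\le2$. ∎

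The lower bounds start from a binary experiment in which short curves of typical observations connect opposite conclusions. An inequality between measures is understood setwise, and we identify densities with their measures. The proof is in Appendix A.

**Lemma 3 (A fragile binary experiment).** *There is $c_0\in(0,1/2]$ with the following property. For all $0<\ell\le\alpha\le c_0$ there exist a dimension*

$$d\le C\alpha^2\ell^{-4}\log^4(1/\ell),\tag{2}$$

*two finite mixtures $p_+,p_-$ of Gaussians $\mathcal N(u,I_d)$ with $\|u\|\le3\sqrt d$, and a random $\ell$-Lipschitz curve $\Gamma\colon[-1,1]\to\mathbb R^d$, such that, with $p=(p_++p_-)/2$ and $h=(p_+-p_-)/(p_++p_-)$:*

*(a) $\alpha\,\mathrm{law}(\Gamma(t))\le p$ for every $t$;*

*(b) $\mathbb E[h(\Gamma(1))-h(\Gamma(-1))]\ge1$;*

*(c) $t\mapsto\log(p_+/p_-)(\Gamma(t))$ is $\lambda$-Lipschitz, where $\lambda=C\log(1/\ell)$.*

The next result packs $K$ such experiments into about $\sqrt K$ parameters. It is proved in Appendix B.

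**Proposition 4 (Hard inverse problems).** *Let $\ell,\alpha,d$ be as in Lemma 3, and let $K$ be an integer with*

$$F:=\alpha K\ge1,\qquad Kd\le n,\qquad\min\{K,\sqrt K+\log(1/\ell)\}\le\kappa m .$$

*There is a problem (1), with absolutely continuous prior and smooth bounded $f$, such that for all $L,B>0$,*

$$\mathcal L(G)\ge c_\kappa\min\{1,\sqrt F/(L\ell)\}\quad\text{for every }L\text{-Lipschitz generator }G,\tag{3}$$

$$\mathcal A_B(G)\ge c_\kappa F^{-1}\min\{1,B/\ell\}\quad\text{for every generator }G.\tag{4}$$

*Here $c_\kappa>0$ depends only on $\kappa$.*

We can now determine the trade-off between accuracy and regularity.

**Theorem 5.** *(i) For every problem (1) and every $L>0$ there is an $L$-Lipschitz generator, smooth in $y$, with*

$$\mathcal L(G)\le C\min\{1,\Lambda/(\sigma L)\}.$$

*(ii) For all $m\ge1$, $n\ge n_0$ and $\sigma>0$ there is a problem (1), with absolutely continuous prior and smooth bounded $f$, such that for every $L>0$ and every $L$-Lipschitz generator,*

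$$\mathcal L(G)\ge c\min\Big\{1,\frac{\Lambda}{\sigma L\log^{5/4}(2+n/m^2)}\Big\}.$$

*Proof.* (i) Put $s=1/L$ and $G(y,z)=\mathbb E_\xi\,G^0(y+s\xi,z)$. This is smooth in $y$ and has values in $\mathbb B$, so its loss is at most $2$. By Pinsker's inequality,

$$\|G(y,z)-G(y',z)\|\le2\,\mathrm{TV}\big(\mathcal N(y,s^2I_n),\mathcal N(y',s^2I_n)\big)\le L\|y-y'\| .$$

Coupling $G$ and $G^0$ through the same $Z$ gives $\mathcal L(G)\le\mathbb E\,\omega(Y,Y+s\xi)\le C\Lambda/L$.

(ii) Take $\alpha=c_0$ and $K_0=\lceil1/c_0\rceil$. By (2) there are constants $C,D_0$ such that, for $K_0\le K\le n/D_0$, the choice $\ell=C(n/K)^{-1/4}\log(n/K)$ gives $\ell\le c_0$ and $Kd\le n$. Moreover $\log(1/\ell)\le\log n$ and

$$\frac{\sqrt F}{\ell}\ge c\,\frac{(nK)^{1/4}}{\log(n/K)} .$$

If $m\ge\log n$, choose $K=\min\{K_0m^2,\lfloor n/D_0\rfloor\}$. The right-hand side is then at least $c\Lambda/\log(2+n/m^2)$.

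If $m<\log n$, choose $K=K_0m$. The right-hand side is then at least $c\Lambda/\log^{5/4}n$, and $\log n\le C\log(2+n/m^2)$.

In both cases Proposition 4 applies with an absolute constant $\kappa$, and (3) proves the claim. ∎

**Remark 6.** Part (ii) remains true if $G$ is $L$-Lipschitz only on the ball $\|y\|\le C\sigma\sqrt n$; see the end of Appendix B. It therefore also applies to the local Lipschitz constants of Altekrüger et al. (2023) on that ball.

The upper bounds, here and below, hold with the same proofs if $f(X)$ is replaced by any random vector $U$ with $(X,U)$ independent of $\Xi$. This covers stochastic simulators and low-dimensional features $X$ of a high-dimensional unknown. In that formulation the hard examples are plain denoising problems for $U$.

For attacks, no regularity of the trained model is needed. Given $G$, define the generator

$$G^B(y,(z,\xi))=G(y+B\xi,z).$$

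It needs no retraining and uses one evaluation of $G$ per sample.

**Theorem 7.** *(i) For every problem (1), let $G$ be any generator with values in $\mathbb B$, and put $\varepsilon_2=\|W_1(\pi_Y,G_Y)\|_{L^2}$. Then*

$$\Big\|\sup_{\|\delta\|\le B}W_1(\pi_Y,G^B_{Y+\delta})\Big\|_{L^2}\le\sqrt e\,\varepsilon_2+C\,\frac{\Lambda B}{\sigma}.\tag{5}$$

*In particular, $\inf_G\mathcal A_B(G)\le C\min\{1,\Lambda B/\sigma\}$.*

*(ii) For all $m\ge1$, $n\ge n_0$ and $\sigma>0$ there is a problem (1) such that for every $B>0$ and every generator,*

$$\mathcal A_B(G)\ge c\min\Big\{1,\frac{\min\{\Lambda,n^{1/3}\}\,B}{\sigma\log^{4/3}n}\Big\}.$$

*For $m\le n^{1/6}$, the two bounds agree up to the logarithmic factor.*

*Proof.* (i) We may assume $nB^4\le1/2$, since the left side of (5) is at most $2$. Let $\|\delta\|\le B$. Convexity of $W_1$, a Gaussian change of measure and Cauchy–Schwarz give, for every $y$,

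$$W_1(\pi_y,G^B_{y+\delta})\le\mathbb E_\xi\Big[W_1(\pi_y,G_{y+B\xi})\,e^{\langle\delta,\xi\rangle/B-\|\delta\|^2/(2B^2)}\Big]\le\sqrt e\,\big(\mathbb E_\xi W_1(\pi_y,G_{y+B\xi})^2\big)^{1/2}.$$

With $Y'=Y+B\xi$ we have $W_1(\pi_Y,G_{Y'})\le\omega(Y,Y')+W_1(\pi_{Y'},G_{Y'})$. Lemma 2 bounds the first term. For the second, Lemma 1 gives

$$\mathbb E\,W_1(\pi_{Y'},G_{Y'})^2\le\varepsilon_2^2+4\,\mathrm{TV}(P_Y,P_{Y'})\le\varepsilon_2^2+2\Lambda^2B^2 .$$

This proves (5). Taking $G=G^0$ gives the last assertion of (i).

(ii) For $K\ge K_0$, take $\alpha=1/K$, so that $F=1$, and $\ell=C(nK)^{-1/4}\log n$. The condition $\ell\le\alpha$ holds for $K\le K_1:=\lfloor cn^{1/3}\log^{-4/3}n\rfloor$, and then (2) gives $Kd\le n$. Choose $K=\min\{K_0m^2,K_1\}$ if $m\ge\log n$, and $K=K_0m$ otherwise. Then $1/\ell\ge c\min\{\Lambda,n^{1/3}\}/\log^{4/3}n$. Proposition 4 applies with an absolute $\kappa$, and (4) proves the claim. ∎

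## 3 Conditional Generative Models

We relate $\varepsilon_2$ to the losses used in training. We always project the output of a model onto $\mathbb B$. The projection is 1-Lipschitz and fixes every posterior. Hence it increases neither the Lipschitz constant nor the losses below.

### 3.1 Models Trained with the KL Divergence

Conditional normalizing flows minimize $\varepsilon_{\mathrm{KL}}=\mathbb E\,\mathrm{KL}(\pi_Y,G_Y)$, and conditional variational autoencoders minimize an upper bound for it, in both cases up to an additive constant. On $\mathbb B$ we have $W_1\le2\,\mathrm{TV}$, so $\varepsilon_2^2\le2\varepsilon_{\mathrm{KL}}$. By (5) and Markov's inequality, every observation $y$ outside a set of probability at most $\beta$ satisfies

$$\sup_{\|\delta\|\le B}W_1(\pi_y,G^B_{y+\delta})\le\frac{C}{\sqrt\beta}\Big(\sqrt{\varepsilon_{\mathrm{KL}}}+\frac{\Lambda B}{\sigma}\Big).\tag{6}$$

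The attack bound of Altekrüger et al. (2023) applies at a prescribed observation, whereas (6) allows an exceptional set. In return, the exponent of the loss does not depend on $n$, and no constant depends on the network, the prior, the operator or the evidence.

### 3.2 Conditional Wasserstein GANs

With an optimal discriminator, the training loss is $\mathcal L(G)$. Since $W_1\le2$ on $\mathbb B$, we have $\varepsilon_2^2\le2\mathcal L(G)$, so (6) holds with $\mathcal L(G)$ in place of $\varepsilon_{\mathrm{KL}}$. Conversely, Theorem 5(ii) limits every method that enforces a Lipschitz bound in $y$, regardless of the architecture and the amount of training data.

## 4 Conclusion

Under Gaussian noise, the number $\Lambda=\min\{n^{1/4}m^{1/2},n^{1/2}\}$ determines the worst-case trade-off between the accuracy of a conditional generator and its Lipschitz constant, for every parameter dimension. For $m\le n^{1/6}$ it also determines the best possible resistance to attacks.

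Two gaps remain. We do not know whether the logarithmic factors are necessary. For $m>n^{1/6}$, Theorem 7 only places the critical attack size between $\sigma/\Lambda$ and about $\sigma n^{-1/3}$. Also, Theorem 5(i) gives no bound on network size, and the hard forward operators oscillate rapidly. Structured classes of operators may admit smaller constants.

## References

- F. Altekrüger, P. Hagemann, G. Steidl. Conditional generative models are provably robust: Pointwise guarantees for Bayesian inverse problems. *TMLR*, 2023. arXiv:2303.15845.
- K. Ball. The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.*, 1993.
- J. Benaloh, J. Leichter. Generalized secret sharing and monotone functions. *CRYPTO*, 1988.
- M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.
- J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
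- N. Cvetković, H. C. Lie. Upper and lower bounds for local Lipschitz stability of Bayesian posteriors. arXiv:2505.23541, 2025.
- Y. Gao, Y. Jiao. Distribution-free regularity bounds for diffusion models. arXiv:2612.37978, 2026.
- M. Gloeckler, M. Deistler, J. H. Macke. Adversarial robustness of amortized Bayesian inference. *ICML*, 2023.
- P. Hagemann, S. Neumayer. Stabilizing invertible neural networks using mixture models. *Inverse Problems*, 2021.
- M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inf. Theory*, 2006.
- J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.
- M. Lécuyer, V. Atlidakis, R. Geambasu, D. Hsu, S. Jana. Certified robustness to adversarial examples with differential privacy. *IEEE S&P*, 2019.
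- E. Mossel, R. O'Donnell. On the noise sensitivity of monotone functions. *Random Structures & Algorithms*, 2003.
- F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.
- G. Ohayon, T. Michaeli, M. Elad. The perception-robustness tradeoff in deterministic image restoration. *ICML*, 2024.
- H. Salman et al. Provably robust deep learning via adversarially trained smoothed classifiers. *NeurIPS*, 2019.
- A. Salmona, V. De Bortoli, J. Delon, A. Desolneux. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.
- A. Shamir. How to share a secret. *Commun. ACM*, 1979.
- B. Sprungk. On the local Lipschitz stability of Bayesian inverse problems. *Inverse Problems*, 2020.
- A. M. Stuart. Inverse problems: A Bayesian perspective. *Acta Numerica*, 2010.
- A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

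## Appendix A Construction of the Fragile Binary Experiment

We use the following standard soft covering bound. Let $u_1,\dots,u_M$ be i.i.d. Suppose that $\int g(u,y)\,dy\le1$ and $0\le g(u,y)\le\beta Mg_0(y)$ for a probability density $g_0$. Bounding the variance at each $y$ and applying Cauchy–Schwarz gives

$$\mathbb E\Big\|\frac1M\sum_jg(u_j,\cdot)-\mathbb Eg(u_1,\cdot)\Big\|_{L^1}\le\int\sqrt{\beta g_0(y)\,\mathbb Eg(u_1,y)}\,dy\le\sqrt\beta .\tag{7}$$

### A.1 A single block

**Lemma 8 (A fragile erasure channel).** *There is a constant $C_1$ such that the following holds for every large even $k$ and every alphabet of size $2\le q\le k^2$, with $\vartheta=C_1k^{-1/2}\log k$. For each symbol $b$ there are a finite mixture $P_b$ of Gaussians $\mathcal N(u,I_k)$ with $\|u\|\le3\sqrt k$ and a Borel set $D_b$, such that:*

*(i) The sets $D_b$ are disjoint, and $P_b(\bigcup_{b'\ne b}D_{b'})\le k^{-4}$.*

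*(ii) $P_b=(\frac12-\vartheta)\nu+(\frac12-\vartheta)\rho_b+2\vartheta\gamma_b$ for probability measures with $\rho_b(D_b)=1$ and $\nu$ independent of $b$.*

*(iii) There are random affine segments $\Gamma_b\colon[0,1]\to\mathbb R^k$ of length at most $C\vartheta$ with a common starting point. They satisfy $\Gamma_b(1)\in D_b$ and $\mathrm{law}(\Gamma_b(t))\le C\gamma_b$ for all $t$.*

*Proof.* Let $\varphi$ and $\varphi_2$ be the densities of $\mathcal N(0,I_k)$ and $\mathcal N(0,2I_k)$. Put $M=2^{k/2}$ and

$$\theta(u,y)=\log\frac{\varphi(y-u)}{M\varphi_2(y)}=\frac{\|y\|^2}4-\frac{\|y-u\|^2}2 .$$

Let $u,g$ be independent standard Gaussian vectors and $y=u+g$. Then $\theta=\frac14\|u\|^2+\frac12\langle u,g\rangle-\frac14\|g\|^2$. Diagonalizing this quadratic form shows that $\theta$ has the law of $\langle u,g\rangle/\sqrt2$. Conditioning the latter on $u$ shows that its density is even, at most $C/\sqrt k$ everywhere, and at least $c/\sqrt k$ on $[-\sqrt k,\sqrt k]$.

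*A short displacement.* Set $\eta=20\log k$, $\tau_0=16\eta/k$, and

$$\mathcal E=\{(u,y):\ \eta\le\theta\le2\eta,\ \ k/2\le\|u\|^2\le2k,\ \ |\langle u,y-u\rangle|\le1/\tau_0\}.$$

By Chebyshev's inequality the last two conditions fail with probability at most $C\eta^2/k$. Hence $\mathbb P(\mathcal E)\ge c\eta/\sqrt k$. With $g=y-u$,

$$\theta(u,y-\tau u)=\theta(u,y)-\tfrac\tau2\|u\|^2+\tfrac\tau2\langle u,g\rangle-\tfrac{\tau^2}4\|u\|^2 .$$

On $\mathcal E$ we have $\tau_0\|u\|^2/2\in[4\eta,16\eta]$ and, for large $k$, $\tau_0^2\|u\|^2\le1$. So on $\mathcal E$, for $0\le\tau\le\tau_0$,

$$|\theta(u,y-\tau u)|<20\eta,\qquad\theta(u,y-\tau_0u)\le-\eta,\qquad\varphi(g)\le5\varphi(g-\tau u).\tag{8}$$

*The codebook.* Draw independent standard Gaussian vectors $u_{b,j}$, $j\le M$. Let $J_b$ be the law of pairs $(j,y)$ with density $M^{-1}\varphi(y-u_{b,j})$, and let $P_b$ be its $y$-marginal. Split $P_b=P_b^-+P_b^0+P_b^+$ according to whether $\theta(u_{b,j},y)$ is at most $-20\eta$, in $(-20\eta,20\eta)$, or at least $20\eta$. Let $H_b$ be the image of the restriction of $J_b$ to $\{(u_{b,j},y)\in\mathcal E\}$ under $(j,y)\mapsto y-\tau_0u_{b,j}$. Finally, put

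$$A_b=\{y:\max_j\theta(u_{b,j},y)\ge\eta\},\qquad A_b'=\bigcup_{b'\ne b}A_{b'},\qquad D_b=A_b\setminus A_b' .$$

We have three estimates over the random codebook.

- By (7) with $g_0=\varphi_2$, and by (8), each of $P_b^-$ and $H_b$ has expected $L^1$ distance at most $\sqrt5\,e^{-\eta/2}\le3k^{-10}$ from its mean. The means do not depend on $b$.
- The mass of $P_b^+$ has mean $\mathbb P(\theta\ge20\eta)$ and standard deviation at most $M^{-1/2}$.
- For fixed $y$ we have $\mathbb E_ue^{\theta(u,y)}=1/M$, so $\mathbb P(y\in A_b)\le e^{-\eta}$. Since $A_b'$ is independent of $P_b$, it follows that $\mathbb E\,P_b(A_b')\le k^{-18}$.

By Markov's inequality and a union bound, with probability tending to one all these deviations and all $P_b(A'_b)$ are at most $k^{-4}$. Since $\mathbb P(\|u\|>3\sqrt k)\le e^{-2k}$, we can also require $\|u_{b,j}\|\le3\sqrt k$ for all $b,j$. Fix such a codebook. Then (i) holds.

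*The decomposition.* For large $C_1$, the measure $\min_bP_b^-$ and the restriction of $P_b^+$ to $D_b$ each have mass at least $\frac12-\vartheta$. Let $\nu$ and $\rho_b$ be their normalizations, and define $\gamma_b$ by (ii). Then $2\vartheta\gamma_b\ge P_b^0\ge0$.

*The segments.* Let $J_b'$ be the restriction of $J_b$ to $\{(u_{b,j},y)\in\mathcal E,\ y\notin A'_b\}$. On this set $y\in D_b$. Let $H_b'$ be its image under the displacement above, and put $H=\min_bH'_b$. The mass of $H$ satisfies

$$|H|\ge\mathbb P(\mathcal E)-2qk^{-4}\ge c\vartheta .$$

Draw $Y^*$ from $H/|H|$. For each $b$, draw $(j,y)$ from the conditional law of $J'_b$ given $y-\tau_0u_{b,j}=Y^*$. The law of this pair is at most $J'_b/|H|$. Put $\Gamma_b(t)=y-(1-t)\tau_0u_{b,j}$. This segment runs from $Y^*$ into $D_b$ and has length at most $\tau_0\sqrt{2k}\le C\vartheta$. By (8),

$$\mathrm{law}(\Gamma_b(t))\le5P_b^0/|H|\le C\gamma_b .\qquad∎$$

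### A.2 Proof of Lemma 3

Take $k=2\lceil C_2\ell^{-2}\log^2(1/\ell)\rceil$. For large $C_2$ and small $c_0$, Lemma 8 applies, $c\ell\le\vartheta\le\ell$, and its segments have length at most $\ell$. Put $R=C_3\alpha/\vartheta$, where $C_3\ge2$ is at least twice the constant in Lemma 8(iii). Then $R\ge2$. The constant $c_0$ is chosen last.

**Step 1: A majority tree.** For odd $a$, put

$$I(a)=a\binom{a-1}{(a-1)/2}2^{1-a}.$$

We have $I(1)=1$ and $I(a+2)/I(a)=(a+2)/(a+1)\le3/2$. Induction gives $I(a)^2\ge(a+1)/2$.

We build a tree in which each node at depth $j-1$ has $a_j$ children. Write $R_0=1$ and $R_j=I(a_1)\cdots I(a_j)$. Let $a_j$ be the largest odd integer not exceeding $10R_{j-1}$. Then $a_j\ge8R_{j-1}$, so $R_j\ge2R_{j-1}^{3/2}$. Stop at the first depth $D$ with $R_D\ge R$, and reduce $a_D$ to the least odd value for which this inequality still holds. Then $R\le R_D\le3R/2$. Since $R_{j-1}\ge2^{j-1}$ for $j\le D$,

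$$\sum_{j=1}^D\frac{a_j}{R_j}\le\sum_{j=1}^D\frac{\sqrt{2a_j}}{R_{j-1}}\le\sum_{j=1}^D\sqrt{\frac{20}{R_{j-1}}}\le16 .\tag{9}$$

The growth of $R_j$ also gives $(3/2)^{D-2}\le\log_2R$, and hence $2^D\le4\log_2^2R$. For small $c_0$, the number of leaves therefore satisfies

$$T=a_1\cdots a_D\le2^DR_D^2\le C\alpha^2\ell^{-2}\log^2(1/\ell)\le k .$$

Thus $d=Tk$ satisfies (2).

**Step 2: Sharing the bit.** Choose a prime $q\in(k,k^2]$ and give the root a value $S\in\{+1,-1\}\subset\mathbb F_q$. A node with value $v$ and $a$ children draws a uniform polynomial over $\mathbb F_q$ of degree at most $(a-1)/2$ with constant term $v$. Its children receive the values of this polynomial at $1,\dots,a$. Call the leaf values $b=(b_1,\dots,b_T)$ the *shares*.

A set of leaves *authorizes* a leaf if it contains it. It authorizes an inner node if it authorizes a majority of its children. The values of a majority of the children determine the value of their parent. The values of any minority are independent and uniform, whatever that value is. Induction over the tree gives two facts:

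- If a set authorizes the root, its shares determine $S$.
- Otherwise, the joint law of its shares does not depend on $S$.

Let $p_\pm$ be the mean of $P_{b_1}\otimes\dots\otimes P_{b_T}$ given $S=\pm1$. These are finite Gaussian mixtures with centers of norm at most $3\sqrt d$.

**Step 3: A decisive leaf.** By Lemma 8(ii), we can sample from $p_\pm$ as follows. Independently of each other and of the shares, declare the leaves *erased*, *revealed* or *undecided*, with probabilities $\frac12-\vartheta$, $\frac12-\vartheta$ and $2\vartheta$. Then draw block $i$ from $\nu$, $\rho_{b_i}$ or $\gamma_{b_i}$, respectively.

Call an inner node erased or revealed if a majority of its children is, and undecided otherwise. By symmetry, a node at depth $j$ is erased and revealed with the same probability $\frac12-\vartheta_j$. The probability that a majority of $a$ independent events of probability $x$ occurs is an $I(a)$-Lipschitz function of $x$ that fixes $\frac12$. Hence $\vartheta_j\le\vartheta R_D/R_j$.

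Let $\mathcal F_i$ be the event that leaf $i$ is undecided and that, for every non-root node on its path to the root, half of the siblings are revealed and the other half are erased. On $\mathcal F_i$ all nodes of this path are undecided. The path of any other leaf contains one of these siblings, so the events $\mathcal F_i$ are disjoint. By (9), their union $\mathcal F$ satisfies

$$\mathbb P(\mathcal F)=2\vartheta R_D\prod_{j=1}^D(1-2\vartheta_j)^{a_j-1}\ge2\vartheta R_D(1-32\vartheta R_D)\ge C_3\alpha,\tag{10}$$

because $\vartheta R_D\le\frac32C_3c_0\le1/64$ for small $c_0$.

**Step 4: The curve.** Draw the states of the leaves conditionally on $\mathcal F$, and let $i$ be the leaf for which $\mathcal F_i$ occurs. The revealed leaves together with $i$ authorize the root. The non-erased leaves other than $i$ do not. We can therefore couple share vectors $b^+$ and $b^-$ for the two values of $S$ so that they agree on all non-erased leaves other than $i$.

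In each block $j\ne i$, let $\Gamma$ be constant, with a value drawn from $\nu$, $\rho_{b_j^+}$ or $\gamma_{b_j^+}$ according to the state of $j$. In block $i$, use the segments of Lemma 8 and take $\Gamma_{b_i^+}(t)$ for $t\ge0$ and $\Gamma_{b_i^-}(-t)$ for $t\le0$. These draws are independent given the states and shares. The segments have a common starting point, so $\Gamma$ is $\ell$-Lipschitz.

For $\pm t\ge0$, Lemma 8(iii) and the sampling procedure of Step 3 give

$$\mathbb P(\mathcal F)\,\mathrm{law}(\Gamma(t))\le\tfrac12C_3\,p_\pm\le C_3\,p .$$

Together with (10), this proves (a).

Let $E_\pm$ be the set of $y$ for which there are a set $A$ authorizing the root and a possible share vector $b$ for $S=\pm1$ with $y_j\in D_{b_j}$ for all $j\in A$. Then $\Gamma(\pm1)\in E_\pm$ almost surely. Under $p_\mp$, the event $E_\pm$ requires some block to lie in the set $D_{b'}$ of a wrong symbol. Hence $p_\mp(E_\pm)\le Tk^{-4}\le k^{-3}$. Since $1\mp h=p_\mp/p$ and $\alpha\ge\ell\ge k^{-1/2}$, part (a) gives

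$$\mathbb E[1\mp h(\Gamma(\pm1))]\le p_\mp(E_\pm)/\alpha\le\tfrac12 .$$

Adding the two inequalities proves (b).

The gradient of $\log(p_+/p_-)$ in one block is a difference of two weighted means of codewords. Its norm is at most $6\sqrt k$. Only one block moves along $\Gamma$, so (c) holds with $6\sqrt k\,\ell\le C\log(1/\ell)$. ∎

## Appendix B Proof of Proposition 4

We describe the case $n=Kd$. Any further coordinates are pure noise. They do not affect the posterior, and we append them to the map $\Phi$ below as independent Gaussian coordinates that are constant in $t$.

Write $\mathrm{clip}(x)=\min\{1,\max\{0,x\}\}$. We will use that the gradient of a Lipschitz function vanishes almost everywhere on each of its level sets. For $s\in\{\pm1\}^K$, put

$$P=p^{\otimes K},\qquad P_s=p_{s_1}\otimes\dots\otimes p_{s_K},\qquad\iota_s=\log(P_s/P).$$

**Step 1: Random cubes.** Extend $\Gamma$ continuously to $[-2,2]$ by keeping it constant on $[-2,-1]$ and on $[1,2]$. Let $\bar\mu$ be the law of its value at a uniform time in $[-2,2]$. By Lemma 3(a), $(p-\alpha\bar\mu)/(1-\alpha)$ is a probability measure.

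Draw $K$ independent pairs $(e_j,\Gamma_j)$. With probability $\alpha$, let $e_j=1$ and let $\Gamma_j$ be a copy of $\Gamma$. Otherwise let $e_j=0$ and let $\Gamma_j$ be constant, with value drawn from $(p-\alpha\bar\mu)/(1-\alpha)$. The map

$$\Phi(t)=(\Gamma_1(t_1),\dots,\Gamma_K(t_K)),\qquad t\in[-2,2]^K,$$

is $\ell$-Lipschitz. From now on $t$ is uniform and independent of these pairs, so that $\Phi(t)\sim P$.

Put $J=\sum_je_j$ and $\Omega=\{J\le32F\}$. Since $\mathbb EJ=F\ge1$,

$$\mathbb E[J1_{\Omega^c}]\le\frac{\mathbb EJ^2}{32F}\le\frac F{16}.$$

Let $\zeta(\tau)=-\min\{1,2-|\tau|\}$, and define the vector fields

$$V_s(t)=(e_js_j\zeta(t_j))_{j\le K}.$$

They satisfy $\|V_s\|\le\sqrt J$ and $|\operatorname{div}V_s|\le J$, and their normal components vanish on the boundary of the cube.

Let $S$ be an independent uniform element of $\{\pm1\}^K$. Let $\mathbb P^*$ be the probability law obtained by weighting with $e^{\iota_S(\Phi(t))}$. Under $\mathbb P^*$, the conditional law of $\Phi(t)$ given $S$ is $P_S$. The pairs $(e_j,\Gamma_j)$ and $t$ keep their joint law, and given them $S_j$ has mean $h(\Gamma_j(t_j))$. The derivative $\zeta'$ equals $1$ on $(1,2)$, equals $-1$ on $(-2,-1)$, and vanishes in between. Lemma 3(b) thus gives $\mathbb E^*\operatorname{div}V_S\ge F/4$, and so

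$$\mathbb E^*[1_\Omega\operatorname{div}V_S]\ge3F/16.\tag{11}$$

**Step 2: Short labels.** Under $\mathbb P^*$, the variable $\iota_S(\Phi(t))$ is a sum of $K$ i.i.d. terms. Each term is at most $\log2$, and is below $-x$ with probability at most $e^{-x}$. So the sum has variance at most $3K$. Denote its mean by $I$, and set

$$\Delta=\lambda+C_4\sqrt K,\qquad M=\lceil e^{I-3\Delta}\rceil,\qquad N=\lceil e^{5\Delta}\rceil .$$

Draw independent uniform words $s(w,a)\in\{\pm1\}^K$ for $1\le w\le N$ and $1\le a\le M$. Put

$$Q_w=\frac1M\sum_aP_{s(w,a)},\qquad Q=\frac1N\sum_wQ_w .$$

Apply (7) to $P_s1\{\iota_s\le I+\Delta\}\le e^{-\Delta}NMP$, and bound the remaining part by Chebyshev's inequality. This yields

$$\mathbb E\|Q-P\|_{L^1}\le e^{-\Delta/2}+6K/\Delta^2.\tag{12}$$

The next functions select the most likely word within a label:

$$\chi_{w,a}=\mathrm{clip}\Big(\Delta^{-1}\min_{a'\ne a}\big(\iota_{s(w,a)}-\iota_{s(w,a')}\big)\Big),$$

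with $\chi_{w,1}=1$ if $M=1$. Define

$$v_w(t)=1_\Omega\sum_a\chi_{w,a}(\Phi(t))\,V_{s(w,a)}(t).$$

For fixed $w$, at most one $\chi_{w,a}$ is positive at any point. Moreover,

$$(\iota_s-\iota_{s'})(y)=\sum_j\frac{s_j-s'_j}2\log\frac{p_+}{p_-}(y_j).$$

By Lemma 3(c) and $\Delta\ge\lambda$, the function $\chi_{w,a}\circ\Phi$ is therefore 1-Lipschitz in each coordinate. Hence $v_w$ is Lipschitz, its normal component vanishes on the boundary, and almost everywhere

$$\|v_w\|\le\sqrt{32F},\qquad|\operatorname{div}v_w|\le2J1_\Omega\le64F\,1_\Omega.\tag{13}$$

Also, $\operatorname{div}v_w=1_\Omega\operatorname{div}V_{s(w,a)}$ almost everywhere on $\{\chi_{w,a}\circ\Phi=1\}$.

Take $S=s(1,1)$ in the definition of $\mathbb P^*$. The other words remain uniform and independent of $\Phi(t)$. For a uniform word $s$ and fixed $y$, we have $\mathbb Ee^{\iota_s(y)}=1$. Now $\chi_{1,1}=1$ whenever $\iota_S\ge I-\Delta$ and all other words of label $1$ have $\iota_s\le I-2\Delta$. Chebyshev's and Markov's inequalities give

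$$\mathbb P^*(\chi_{1,1}(\Phi(t))<1)\le3K/\Delta^2+(M-1)e^{-I+2\Delta}\le3K/\Delta^2+e^{-\Delta}.$$

Averaging also over the words, and using symmetry, (11) and (13), we get

$$\mathbb E\sum_{w=1}^N\frac{Q_w}{NP}(\Phi(t))\operatorname{div}v_w(t)=\mathbb E^*\operatorname{div}v_1\ge\frac{3F}{16}-96F\Big(\frac{3K}{\Delta^2}+e^{-\Delta}\Big).\tag{14}$$

We now define the statistical experiment. With probability $\frac12$ the label is $0$ and $Y\sim P$. Otherwise the label $w$ is uniform on $\{1,\dots,N\}$ and $Y\sim Q_w$. Then

$$P\le2P_Y.\tag{15}$$

The posterior probability of a label $w\ge1$ is $\pi_y(w)=\frac{Q_w}{N(P+Q)}(y)$, and

$$\sum_{w=1}^N\Big|\pi_y(w)-\frac{Q_w}{2NP}(y)\Big|\le\frac{|P-Q|}{2P}(y).$$

Combine this with (12), (13) and (14), and take $C_4$ large. It follows that there is a fixed choice of words for which

$$\mathbb E\sum_{w=1}^N\pi_{\Phi(t)}(w)\operatorname{div}v_w(t)\ge\frac F{16}.\tag{16}$$

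Alternatively, take $M=1$ and $N=2^K$, and use every word once. Then $Q=P$, the bounds (13) and (15) still hold, and (16) follows directly from (11). Using whichever construction has fewer labels, we obtain

$$\log(N+1)\le C\min\{K,\sqrt K+\lambda\}\le C\kappa m .$$

**Step 3: The inverse problem.** By a volume argument, there are $r\in(0,\frac1{12}]$, depending only on $\kappa$, and points $x_0,\dots,x_N\in\frac12\mathbb B$ at mutual distance at least $6r$.

Given the label $w$, the law of $Y$ is a finite mixture of Gaussians with identity covariance. For each component choose a small closed ball within distance $r$ of $x_w$, with all these balls disjoint. Let the prior be uniform on each ball, with mass equal to the joint probability of that label and component. Let $f$ be a smooth bounded function that equals the center of the component on the corresponding ball. This realizes the experiment in the form (1).

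Put $\psi_w(x)=\mathrm{clip}(3-\|x-x_w\|/r)$, and let $\mathcal G$ be the set where $0<\psi_w<1$ for some $w$. The sets $\{\psi_w>0\}$ are disjoint, so every sum $\sum_w\pm\psi_w$ is $1/r$-Lipschitz. The set $\mathcal G$ has distance at least $r$ from the support of the prior. Hence every probability measure $\mu$ satisfies

$$\sum_{w=1}^N\Big|\int\psi_w\,d\mu-\pi_y(w)\Big|\le\frac{W_1(\mu,\pi_y)}r,\qquad\mu(\mathcal G)\le\frac{W_1(\mu,\pi_y)}r.\tag{17}$$

**Step 4: Lipschitz generators.** Let $G$ be $L$-Lipschitz and put $u_w(t)=\psi_w(G(\Phi(t),Z))$. For fixed $\Phi$ and $Z$, almost everywhere in $t$,

$$\sum_w\|\nabla u_w(t)\|\le\frac{L\ell}r\,1\{G(\Phi(t),Z)\in\mathcal G\}.$$

Integration by parts in $t$, together with (13), (15) and (17), gives

$$\Big|\mathbb E\sum_wu_w\operatorname{div}v_w\Big|\le\sqrt{32F}\,\frac{L\ell}r\cdot\frac{2\mathcal L(G)}r .$$

Averaging first over $Z$, the same three bounds give

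$$\Big|\mathbb E\sum_w\big(\pi_{\Phi(t)}(w)-u_w\big)\operatorname{div}v_w\Big|\le64F\cdot\frac{2\mathcal L(G)}r .$$

By (16), the two right-hand sides sum to at least $F/16$. This proves (3).

**Step 5: Attacks.** Let $t'$ be an independent copy of $t$. Since $\int\operatorname{div}v_w\,dt=0$, we may subtract $\pi_{\Phi(t')}(w)$ from $\pi_{\Phi(t)}(w)$ in (16). By (13) and (17),

$$\mathbb E\big[1_\Omega W_1(\pi_{\Phi(t)},\pi_{\Phi(t')})\big]\ge r/1024.\tag{18}$$

For an arbitrary generator put $A(y)=\sup_{\|\delta\|\le B}W_1(\pi_y,G_{y+\delta})$. If $\|y-y'\|\le B$, the triangle inequality through $G_{y'}$ gives

$$W_1(\pi_y,\pi_{y'})\le A(y)+A(y').$$

Change $t$ into $t'$ one coordinate at a time. Only the $J$ coordinates with $e_j=1$ move $\Phi$. For each of them, divide $[-2,2]$ into $H=\lceil8\ell/B\rceil$ equal intervals and pick an independent uniform point in each. Pass from $t_j$ to $t'_j$ through the points of the intervening intervals. Consecutive images under $\Phi$ are then at distance at most $B$.

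The other coordinates stay uniform throughout. So, given the pairs $(e_j,\Gamma_j)$, the expected $W_1$ cost of changing one coordinate is at most $(2+2H)\,\mathbb E_tA(\Phi(t))$. By (15), the left side of (18) is at most $64F(2+2H)\mathcal A_B(G)$. This proves (4). ∎

**Local Lipschitz bounds.** Finally, we verify the first claim of Remark 6. We have $\mathbb E\|\Phi(t)\|^2\le10n$, and the image of $\Phi$ has diameter at most $4\ell\sqrt K\le2\sqrt n$. For large $C$, this image therefore lies in the ball of radius $C\sqrt n$ with probability at least $1-2^{-11}$. Intersect $\Omega$ with this event. By (13), inequality (16) still holds with $F/32$ on the right. Step 4 then uses the Lipschitz bound only inside that ball.
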